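# A Short Proof of the RoPE Attention Correlation Bound for Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion language models (MDMs) trained on "$A$ is $B$" can often answer the reversed query. The main quantitative theorem of Jeon et al. (2026) explains part of this transfer: under rotary positional encoding (RoPE), forward and reverse attention scores have expected correlation at least $\operatorname{Tr}R(2\Delta)/D$. Their proof computes the correlation plane by plane and then estimates the resulting quotient. We prove the same theorem without that computation. The two rotated queries are mirror images $u-v$ and $u+v$, and the key covariance weights the shared part $u$ at least as heavily as the opposed part $v$. The bound then follows from one cross-multiplication and an average.

## 1 Introduction

Autoregressive language models often fail to recall a fact when its entities are queried in the opposite order, a failure called the *reversal curse* (Berglund et al., 2024). MDMs are less affected (Nie et al., 2025). Jeon et al. (2026) account for this in a one-layer model, where evidence is stored independently of position and retrieved by attention. Their account requires the attention score on the evidence token to stay correlated when that token moves to the other side of the mask. Their Theorem 4.3 establishes this for RoPE, and it is the one main result of their paper whose proof needs an estimate.

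However, that proof computes more than the bound requires. It assigns each RoPE plane an anisotropy coefficient, a weight and a double-angle cosine. It evaluates the covariance and the variances by trigonometric identities, and then bounds their quotient through inequalities between weighted sums.

We show that all planes can be handled at once. Reversal preserves one component of the rotated query and negates the other. The covariance assumption favors the preserved component, so the correlation is at least the Euclidean cosine between the two rotated queries. That cosine averages to the normalized trace. The complete proof is in App. A.1. It keeps the original hypotheses and constant and invokes no earlier lemma.

## 2 Background and Related Work

### 2.1 The Reversal Curse and Attention Correlation

Zhu et al. (2024) trace the autoregressive reversal curse to an asymmetry in the learned weights. For MDMs, Jeon et al. (2026, App. A.3) give the only proof of the correlation bound that we know. The plan of bounding the correlation at a fixed query and then averaging by symmetry is theirs, and we keep it. They also use the query direction and its perpendicular as a basis within each plane (their App. B.4). Our contribution is to replace the calculation at a fixed query.

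### 2.2 Sums, Differences, and Angles

Expressing a correlation through the variances of a sum and a difference is classical (Pitman, 1939; Gnanadesikan and Kettenring, 1972). The split of RoPE into even and odd parts is immediate from its definition (Su et al., 2024), and Li (2026) uses the odd part to study directional attention.

The closest geometric argument is that of Lin and Sinnamon (2012). In the equality case of their Theorem 2.4, they compute the angle between $u+v$ and $u-v$ in two inner products, using the same identity as we do. Their inequality bounds the change of angle by a condition number. It therefore allows a loss for anisotropic covariances and does not give the RoPE bound. Here the direction of the anisotropy rules out any loss.

## 3 One-Layer Setup: The Mirror Decomposition

**Attention scores.** Let $D$ be even, and write $x^{(s)}\in\mathbb R^2$ for the $s$-th block of $x\in\mathbb R^D$. The RoPE matrix $R(\Delta)$ rotates block $s$ through the angle $\theta_s\Delta$, for arbitrary real frequencies $\theta_s$. Thus $R(\Delta)^\top=R(-\Delta)$ and $R(\Delta)^2=R(2\Delta)$. For the mask query $q$ and the evidence key $k$, the scores at offsets $\pm\Delta$ are

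$$
S_{\rm fwd}=q^\top R(\Delta)k,\qquad S_{\rm rev}=q^\top R(-\Delta)k .
$$

We write $\Sigma=\operatorname{Cov}(k\mid q)$. As in Jeon et al., the conditional score variances are taken to be finite and nonzero, so that the correlation is defined.

**Mirror decomposition.** Let $U$ be the space of vectors whose $s$-th block is a multiple of $q^{(s)}$ for every $s$. Rotating a planar vector through opposite angles gives equal components along that vector and opposite components perpendicular to it. Applying this in every block gives

$$
R(\pm\Delta)q=u\pm v,\qquad u\in U,\quad v\in U^\perp. \tag{1}
$$

## 4 Theoretical Results: Routing, Robustness, and Gradient Alignment

We first state the main theorem and then record what else its argument gives. Proofs are in App. A.

### 4.1 Routing: The RoPE Correlation Bound

The hypothesis is Assumption 4.2 of Jeon et al.

**Assumption 4.1 (Block Covariance).** The query has law $\mathcal N(0,\sigma^2I_D)$ with $\sigma>0$. Given $q$, the blocks $k^{(s)}$ are independent, and their covariance matrices have a common trace $2\lambda$. The vector $q^{(s)}$ is an eigenvector of the $s$-th of these matrices for its largest eigenvalue.

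The eigenvalues may differ between blocks, may depend on $q$, and may coincide or vanish.

**Theorem 4.2 (Jeon et al., 2026, Theorem 4.3).** *Under Assumption 4.1, almost surely*

$$
\operatorname{Corr}(S_{\rm fwd},S_{\rm rev}\mid q)\ \ge\ \frac{q^\top R(2\Delta)q}{\|q\|^2}. \tag{2}
$$

*Consequently,*

$$
\mathbb E_q\big[\operatorname{Corr}(S_{\rm fwd},S_{\rm rev}\mid q)\big]\ \ge\ \frac1D\operatorname{Tr}R(2\Delta). \tag{3}
$$

Inequality (3) is the original statement. Inequality (2) is the fixed-query estimate on which their high-probability bound also rests (their App. B.2). Both are equalities when $\Sigma=\lambda I_D$.

### 4.2 Robustness: Excess Perpendicular Variance

The proof needs only that $\Sigma$ respects the splitting $U\oplus U^\perp$ and that the direction of $q$ is isotropic. It also tolerates some excess variance on $U^\perp$.

**Proposition 4.3 (Relaxed Covariance).** *Let $0\le\delta<1$ and $T=\operatorname{Tr}R(2\Delta)/D$. Assume that $q\ne0$ almost surely and $\mathbb E[qq^\top/\|q\|^2]=I_D/D$. Assume also that, almost surely, $\Sigma U\subseteq U$ and, for some $\lambda=\lambda(q)>0$, the eigenvalues of $\Sigma$ are at least $(1-\delta)\lambda$ on $U$ and at most $(1+\delta)\lambda$ on $U^\perp$. Then*

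$$
\mathbb E_q\big[\operatorname{Corr}(S_{\rm fwd},S_{\rm rev}\mid q)\big]\ \ge\ \frac{T-\delta}{1-\delta T}.
$$

This allows correlated planes and non-Gaussian queries, and the bound is positive whenever $\delta<T$. Its fractional form also appears in Lin and Sinnamon (2012, Eq. 2.10), where all eigenvalues are bounded on both sides.

### 4.3 Dynamics: Gradient Alignment

For completeness, we include the other theorem in the main text of Jeon et al. Its proof is already short, and we claim no novelty for it.

For a prompt $x^1\ldots x^L$, the logits at the mask are $z=\sum_j\alpha_jY_{:,x^j}$. Here $Y$ is the storage matrix, and the attention weights $\alpha_j>0$ do not depend on $Y$. The vocabulary has at least two tokens. Let $p=\operatorname{softmax}(z)$, let $\mathcal L=-\log p(A)$ be the loss for target $A$, and put $\alpha_B=\sum_{j:x^j=B}\alpha_j$.

**Theorem 4.4 (Jeon et al., 2026, Theorem 4.5).** *If a forward and a reverse prompt both contain $B$ and both have target $A$, then*

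$$
\langle\nabla_{Y_{:,B}}\mathcal L_{\rm fwd},\nabla_{Y_{:,B}}\mathcal L_{\rm rev}\rangle
=\alpha_B^{\rm fwd}\alpha_B^{\rm rev}\langle p_{\rm fwd}-e_A,\;p_{\rm rev}-e_A\rangle>0 .
$$

*Hence a small forward gradient step on $Y_{:,B}$ lowers the reverse loss.*

## 5 Limitations

Like the original theorem, our argument concerns pre-softmax scores at equal forward and reverse distances. Equal distances are what make the two queries mirror images. We have not tested either covariance hypothesis on trained models.

## 6 Conclusion

The RoPE correlation bound compares two angles. The forward and reverse queries are reflections of each other, and the key covariance stretches their shared component at least as much as their opposed component. The angle between them therefore cannot widen, and its Euclidean cosine has mean $\operatorname{Tr}R(2\Delta)/D$.

## A Proofs for the Main Theoretical Results

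### A.1 Proof of Theorem 4.2

Condition on $q$, whose blocks are almost surely nonzero. The matrix $\Sigma$ is block diagonal, and the two eigenvalues of each block average to $\lambda$, with the larger one along $q^{(s)}$. So $U$ is spanned by eigenvectors with eigenvalues $\ge\lambda$, and $U^\perp$ by eigenvectors with eigenvalues $\le\lambda$. For the vectors in (1), this gives

$$
u^\top\Sigma v=0,\qquad a:=u^\top\Sigma u\ge\lambda\|u\|^2,\qquad b:=v^\top\Sigma v\le\lambda\|v\|^2 .
$$

The scores are $S_{\rm fwd}=(u-v)^\top k$ and $S_{\rm rev}=(u+v)^\top k$. Each has variance $a+b$, and their covariance is $a-b$. Therefore

$$
\operatorname{Corr}(S_{\rm fwd},S_{\rm rev}\mid q)
=\frac{a-b}{a+b}
\ \ge\ \frac{\|u\|^2-\|v\|^2}{\|u\|^2+\|v\|^2}
=\frac{(u-v)^\top(u+v)}{\|u+v\|^2}
=\frac{q^\top R(2\Delta)q}{\|q\|^2}.
$$

After clearing the positive denominators, the inequality reads $a\|v\|^2\ge b\|u\|^2$. It holds because $\lambda\|u\|^2\|v\|^2$ lies between its two sides. This proves (2).

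The law of $q$ is invariant under sign changes and permutations of coordinates, so $\mathbb E[qq^\top/\|q\|^2]=I_D/D$. Averaging (2) gives (3). $\qquad\blacksquare$

### A.2 Proof of Proposition 4.3

Keep $u,v,a,b$ as above. Since $\Sigma u\in U$, we still have $u^\top\Sigma v=0$, so the conditional correlation is $(a-b)/(a+b)$. Put

$$
x=(1-\delta)\|u\|^2,\qquad y=(1+\delta)\|v\|^2,\qquad c=\frac{q^\top R(2\Delta)q}{\|q\|^2}=\frac{\|u\|^2-\|v\|^2}{\|u\|^2+\|v\|^2}.
$$

The eigenvalue bounds give $ay\ge\lambda xy\ge bx$, and hence

$$
\frac{a-b}{a+b}\ \ge\ \frac{x-y}{x+y}=\frac{c-\delta}{1-\delta c}.
$$

The right side is convex in $c\in[-1,1]$, since its second derivative is $2\delta(1-\delta^2)/(1-\delta c)^3\ge0$. As $\mathbb E[c]=T$, Jensen's inequality completes the proof. $\qquad\blacksquare$

### A.3 Proof of Theorem 4.4

Since $\nabla_z\mathcal L=p-e_A$, the chain rule gives $\nabla_{Y_{:,B}}\mathcal L=\alpha_B(p-e_A)$, which yields the identity. For either prompt, this vector is negative in coordinate $A$ and positive in every other coordinate. The two gradients thus have the same strict signs, so their inner product is positive. A forward step of size $\eta$ changes the reverse loss by $-\eta$ times this inner product, up to $O(\eta^2)$. $\qquad\blacksquare$
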